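# HOW FAST THE METRIC MAY VARY IN A PROJECTION ALGORITHM WITH VARIABLE STEPS FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang proved that Auslender's projection algorithm, with a fixed matrix $G$ and non-vanishing steps, converges for weakly co-coercive variational inequalities in $\mathbb R^n$. We determine how far this extends to bounded, uniformly positive definite matrices $G_k$ with $G_{k+1}\preceq(1+\eta_k)G_k$. The standard variable metric theory requires $\sum\eta_k<\infty$. Under Yang's assumptions, and for small steps bounded away from zero, we prove convergence when merely $\sup_N\sum_{k=N}^{N^2}\eta_k<\infty$. For every nonincreasing sequence $\{\eta_k\}$ violating this condition, we construct a co-coercive problem in $\mathbb R^4$ and matrices $G_k\to I$ for which the iterates do not converge.

*Mathematics Subject Classification.* 90C33, 65K15, 47H05.

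*Key words and phrases.* variational inequality, projection algorithm, weakly co-coercive, variable metric, counterexample.

## 1. Introduction.

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:C\to\mathbb R^n$. The variational inequality problem (VI) asks for a point $x\in C$ with
$$\langle f(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Auslender's algorithm [1], later modified by Fukushima [2], moves along $-G^{-1}f(x^k)$ with a normalized step and projects onto $C$ in the norm of a positive definite matrix $G$. Yang [3] replaced the strong monotonicity used in [1] by weak co-coercivity. In his theorem the step parameter may vary freely between two positive bounds, but $G$ is fixed. Since $G$ acts as a preconditioner, one would like to update it too. We ask how much of this the theorem can tolerate.

The usual hypothesis is $G_{k+1}\preceq(1+\eta_k)G_k$ with $\sum\eta_k<\infty$. Under it Combettes and Vũ [4, 5] proved weak convergence for co-coercive mappings in Hilbert space. Hypotheses of the same kind appear in [6] for proximal methods and in [7] for convex minimization. For minimization they can be dropped under a Kurdyka–Łojasiewicz inequality [8]. For general co-coercive mappings we know of neither a weaker condition on $\{\eta_k\}$ nor a lower bound.

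We show that in finite dimensions, for nonincreasing $\{\eta_k\}$, the exact condition is
$$\sup_{N\ge1}\ \sum_{k=N}^{N^2}\eta_k<\infty.\tag{1.2}$$
It is sufficient under the assumptions of [3] and a corresponding step bound, even without monotonicity of $\{\eta_k\}$. It is necessary already in $\mathbb R^4$, however small the non-vanishing steps are. For instance, $\eta_k=K/(k\log^p(k+1))$, with $K>0$ and $p\ge0$, guarantees convergence exactly when $p\ge1$. Two complements explain the result. For Lipschitz gradients of convex functions in $\mathbb R^n$, small steps need no condition on $\{\eta_k\}$. In Hilbert space summability cannot be weakened.

Without summability the quasi-Fejér argument of [4] is unavailable. We replace it by a length estimate for sequences whose steps are controlled by the distance to the convex hull of later terms. Its proof borrows the mean width idea of Manselli and Pucci [9]; see also [10]. The closest results of this type concern self-contracted curves in one fixed norm [10, 11], and were applied to gradient methods in [12].

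Section 2 contains the assumptions and the algorithm. Section 3 proves convergence and then gives the counterexamples. Section 4 concludes.

## 2. Assumptions and Algorithm.

We write $\|\cdot\|$ for the Euclidean norm and $B(z,M)$ for an open Euclidean ball. The first four assumptions are those of [3].

(A) $f$ is continuous on $C$.

(B) For some positive continuous function $g$ on $C\times C$,
$$\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|^2,\quad\forall x,y\in C.$$

(C) There are $z\in C$ and $\beta,M>0$ with $\langle f(x),x-z\rangle\ge\beta\|f(x)\|$ for all $x\in C\setminus B(z,M)$.

(D) $f$ has no zero in $C$.

(E) The matrices $G_k$ are symmetric, $\nu I\preceq G_k\preceq\mu I$ with $\nu>0$, and $G_{k+1}\preceq(1+\eta_k)G_k$ with $\eta_k\ge0$.

(F) $V:=\sup_{N\ge1}\sum_{k=N}^{N^2}\eta_k<\infty$.

**Remark:** Condition (B) is weak co-coercivity; it is co-coercivity when $g$ is constant. Put $\Pi_k=\prod_{l<k}(1+\eta_l)$. The integers up to $k$ are covered by $O(\log\log k)$ intervals $[N,N^2]$. Hence under (F) the product $\Pi_k$ grows at most like a power of $\log k$, and in particular
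$$\Pi_k=O(k^{1/8}).\tag{2.1}$$

Let $|x|_k=\langle x,G_kx\rangle^{1/2}$, and let $P_k$ be the projection onto $C$ in this norm.

**Algorithm 1.** Given $x^1\in C$ and positive parameters $\rho_k$, compute
$$x^{k+1}=P_k\Big[x^k-\frac{\rho_k}{\|f(x^k)\|}G_k^{-1}f(x^k)\Big],\quad k=1,2,\dots$$

**Remark:** For constant $G_k$ this is Auslender's algorithm. It is a special case of
$$x^{k+1}=P_k[x^k-\tau_kG_k^{-1}f(x^k)],\quad x^1\in C,\ \tau_k>0.\tag{2.2}$$
For (2.2) we use the following step condition.

(S) Condition (B) holds with $g\ge\gamma>0$, we have $0<\inf\tau_k\le\sup\tau_k<\infty$, and for some $\theta<2$,
$$\tau_k\le\theta\nu g(x^k,y)\quad\text{for all }k\text{ and all }y\in C.$$

For $g\equiv\gamma$ this is the familiar range $0<\inf\tau_k\le\sup\tau_k<2\gamma\nu$. Under (S), $f$ is $1/\gamma$-Lipschitz.

## 3. Convergence.

Assumption (E) is in force throughout. We begin with four lemmas, the first of which is standard.

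**Lemma 3.1.** *Let $\{x^k\}$ satisfy (2.2), put $\Delta_k=x^{k+1}-x^k$, and let $y\in C$. Then*
$$|x^{k+1}-y|_k^2\le|x^k-y|_k^2-|\Delta_k|_k^2-2\tau_k\langle f(x^k),x^{k+1}-y\rangle.\tag{3.1}$$
*If $f$ is $\ell$-Lipschitz, then*
$$\langle f(x^{k+1}),y-x^{k+1}\rangle\ge-(\mu/\tau_k+\ell)\|\Delta_k\|\,\|y-x^{k+1}\|.\tag{3.2}$$
*If (S) holds and $\sigma=\nu(1-\theta/2)$, then*
$$|x^{k+1}-y|_k^2\le|x^k-y|_k^2-\sigma\|\Delta_k\|^2-2\tau_k\langle f(y),x^{k+1}-y\rangle.\tag{3.3}$$

**Proof:** The projection satisfies $\langle G_k\Delta_k+\tau_kf(x^k),y-x^{k+1}\rangle\ge0$, which gives (3.1) and (3.2). With $e=f(x^k)-f(y)$, condition (B) yields
$$\langle e,x^{k+1}-y\rangle\ge g(x^k,y)\|e\|^2-\|e\|\|\Delta_k\|\ge-\frac{\|\Delta_k\|^2}{4g(x^k,y)}.$$
Substitution in (3.1) gives (3.3). ∎

The next lemma is the main tool. A ball of dimension zero is a point.

**Lemma 3.2.** *For each integer $d\ge0$ and each $c\in(0,1]$ there is a constant $\Lambda(d,c)>0$ with the following property. Let $B$ be a closed $d$-dimensional ball, $h$ a continuous convex function on $B$, and $\phi_0,\dots,\phi_q$ affine functions. Put*
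$$h_j=\max\{h,\phi_j,\dots,\phi_q\},\qquad h_{q+1}=h.$$
*Suppose that for $0\le l<q$ there are $\delta_l>0$ and $w_l\in B$ with*
$$|\phi_l-\phi_{l+1}|\le\delta_l\ \text{ on }B,\qquad\phi_l(w_l)\ge h_{l+2}(w_l)+c\delta_l.\tag{3.4}$$
*Then $\sum_{l<q}\delta_l\le\Lambda(d,c)\max_B(h_0-h)$.*

**Proof:** We use induction on $d$. For $d=0$, summing $h_l-h_{l+2}\ge c\delta_l$ shows that $\Lambda(0,c)=2/c$ works.

Let $d\ge1$. We may take $B$ to be the unit ball. Set
$$\kappa=\min\Big\{c,\frac1{2\Lambda(d-1,c/2)}\Big\},\qquad L(i,j)=\sum_{i\le l<j}\delta_l,\qquad D(i,j)=\max_B(h_i-h_{j+1}).$$
For $l<m$, the function $\phi_l-\phi_m$ is bounded by $L(l,m)$ in absolute value on $B$. Being affine, it is also $L(l,m)$-Lipschitz.

There is $\vartheta=\vartheta(d,\kappa)>0$ such that every compact convex subset of $B$ of volume less than $\vartheta$ lies within distance $\kappa$ of some $(d-1)$-dimensional ball $B'\subseteq B$. This follows from Blaschke's selection theorem, because a convex subset of volume zero is contained in such a ball.

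*Step 1. If $i<j$ and $D(i,j)\le\kappa L(i,j)$, then $Z=\operatorname{conv}\{w_i,\dots,w_{j-1}\}$ has volume at least $\vartheta$.*

Suppose not. Choose $B'$ as above and $w_l'\in B'$ with $\|w_l'-w_l\|\le\kappa$. Write $L=L(i,j)$ and $D=D(i,j)$, and define on $B'$
$$\tilde\phi_m=\phi_m-\kappa L(i,m)\quad(i\le m\le j),\qquad\tilde h=\max_{i\le m\le j}\phi_m-D-2\kappa L.$$
Let $i\le l<j$. Then $|\tilde\phi_l-\tilde\phi_{l+1}|\le2\delta_l$. For $l+2\le m\le j$, the Lipschitz bound gives
$$\tilde\phi_l(w_l')-\tilde\phi_m(w_l')\ge\phi_l(w_l)-\phi_m(w_l)\ge c\delta_l.$$
For every $m\in[i,j]$ we have $\phi_m-D\le h_{j+1}\le h_{l+2}$, so $\phi_l(w_l)\ge\phi_m(w_l)-D+c\delta_l$. Replacing $w_l$ by $w'_l$ loses at most $\kappa L$, and so does replacing $\phi_l$ by $\tilde\phi_l$. Therefore
$$\tilde\phi_l(w_l')\ge\tilde h(w_l')+c\delta_l.$$
The induction hypothesis applies on $B'$, with weights $2\delta_l$ and constant $c/2$. Since $\tilde\phi_m-\tilde h\le D+2\kappa L\le3\kappa L$, it gives
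$$2L\le3\kappa L\,\Lambda(d-1,c/2)\le\tfrac32L,$$
a contradiction.

*Step 2. Division into blocks.*

Start with $j=q$. If some $i<j$ satisfies $D(i,j)\le\kappa L(i,j)$, take the largest such $i$, call $[i,j)$ a block, and repeat with $i$ in place of $j$. The process stops at an index $j_0$ for which
$$L(0,j_0)\le\kappa^{-1}\max_B(h_0-h).\tag{3.5}$$
For a block $[i,j)$, (3.4) gives $D(i,j)\ge c\delta_i\ge\kappa\delta_i$. If $i+1<j$, maximality of $i$ also gives $D(i,j)\ge D(i+1,j)>\kappa L(i+1,j)$. In either case
$$D(i,j)\ge\tfrac12\kappa L(i,j).\tag{3.6}$$

*Step 3. Integration over $B$.*

Fix a block, with $L$ and $Z$ as in Step 1. By (3.6) there are $m\in[i,j]$ and $w^*\in B$ such that the concave function $\psi=\phi_m-h_{j+1}$ satisfies $\psi(w^*)\ge\kappa L/2$. For $i\le l<j$,
$$\psi(w_l)\ge\phi_m(w_l)-\phi_l(w_l)\ge-L.$$
Put $\lambda=\kappa/8$. By concavity, $\psi\ge\kappa L/4$ on $(1-\lambda)w^*+\lambda Z\subseteq B$. Since $h_i-h_{j+1}\ge\max\{\psi,0\}$, Step 1 gives
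$$\int_B(h_i-h_{j+1})\ge\tfrac14\kappa\lambda^d\vartheta\,L(i,j).$$
Sum over the blocks. Each nonnegative difference $h_m-h_{m+1}$ is counted at most twice, so
$$\tfrac14\kappa\lambda^d\vartheta\,L(j_0,q)\le2\operatorname{vol}(B)\max_B(h_0-h).$$
Together with (3.5), this completes the induction. ∎

**Lemma 3.3.** *Given points $x^*,y_0,y_1,\dots$ of $\mathbb R^n$, put*
$$K_j=\overline{\operatorname{conv}}\{x^*,y_j,y_{j+1},\dots\},\qquad d_j=\operatorname{dist}(y_j,K_{j+2}).$$
*Suppose that $\|y_{j+1}-y_j\|\le A(d_j+\varepsilon_j)$ for all $j$, where $A>0$, $\varepsilon_j>0$ and $\sum\varepsilon_j<\infty$. Then $\sum d_j<\infty$.*

**Proof:** Put $\delta_j=(A+1)(d_j+\varepsilon_j)$, $c=1/(A+1)$ and $\Lambda=\Lambda(n,c)$. Let $\pi_m$ be the nearest point to $y_m$ in $K_\infty=\bigcap K_j$, a closed convex set containing $x^*$.

There is a constant $A_1$ such that
$$\|y_m-\pi_m\|\le A_1+\frac{\|y_m-x^*\|}{2\Lambda}\quad\text{for all }m.\tag{3.7}$$
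Otherwise, along a subsequence, $\|y_m-x^*\|\to\infty$, $\|y_m-\pi_m\|\ge\|y_m-x^*\|/(2\Lambda)$, and $(y_m-x^*)/\|y_m-x^*\|$ tends to some $e$. The ray $x^*+\mathbb R_+e$ then lies in every $K_j$. This forces $\|y_m-\pi_m\|=o(\|y_m-x^*\|)$ along the subsequence, a contradiction.

Fix $q$. On the unit ball define
$$\phi_j(w)=\langle w,y_j\rangle+\sum_{i\ge j}\varepsilon_i,\qquad h(w)=\max_{m\le q}\langle w,\pi_m\rangle.$$
By separation there is $w_j$ in the unit ball with $\langle w_j,y_j-y\rangle\ge d_j$ for all $y\in K_{j+2}$; if $d_j=0$, take $w_j=0$. Thus (3.4) holds. Lemma 3.2 and (3.7) give
$$\sum_{j<q}\delta_j\le\Lambda\Big(\max_{m\le q}\|y_m-\pi_m\|+\sum_i\varepsilon_i\Big)\le\Lambda\Big(A_1+\sum_i\varepsilon_i\Big)+\frac12\|y_0-x^*\|+\frac12\sum_{j<q}\delta_j.$$
Hence $\sum_{j<q}\delta_j$ is bounded independently of $q$. ∎

The last lemma adapts [3, Lemma 3.4].

**Lemma 3.4.** *Assume (C)–(F) and $0<\underline\rho\le\rho_k\le\beta\nu$. Then the iterates of Algorithm 1 satisfy, for all large $k$,*
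$$\|x^k-z\|\le R:=(e^V\mu/\nu)^{1/2}(M+\beta).$$

**Proof:** Put $a_k=|x^k-z|_k^2$. Since $P_k$ is nonexpansive in $|\cdot|_k$, we have $\|x^{k+1}-x^k\|\le\rho_k/\nu\le\beta$. Thus $a_{k+1}\le\mu(M+\beta)^2$ if $x^k\in B(z,M)$. Otherwise (C) gives
$$a_{k+1}\le(1+\eta_k)(a_k-2\beta\rho_k+\rho_k^2/\nu)\le(1+\eta_k)(a_k-\beta\underline\rho).\tag{3.8}$$
In particular $a_k=O(\Pi_k)$.

Let $N=\lceil\sqrt k\,\rceil$. If $x^N,\dots,x^{k-1}$ all lay outside $B(z,M)$, then (3.8) and (F) would give $a_N\ge e^{-V}\beta\underline\rho(k-N)$. By (2.1) this is false for large $k$. Applying (3.8) after the last of these iterates that lies in $B(z,M)$, we get $a_k\le e^V\mu(M+\beta)^2$. ∎

We can now prove that (F) is sufficient.

**Theorem 3.5.** *Assume (E), (F) and (S), and let (1.1) have a solution. Then the sequence (2.2) converges to a solution of (1.1).*

**Proof:** Let $x^*$ be a solution. Below, $A$ denotes constants independent of all indices. By (3.3) with $y=x^*$ and (E),
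$$\frac{|x^{k+1}-x^*|_{k+1}^2}{\Pi_{k+1}}\le\frac{|x^k-x^*|_k^2-\sigma\|\Delta_k\|^2}{\Pi_k}.$$
Summing and using (2.1), we obtain
$$\|x^k-x^*\|^2+\sum_{l<k}\|\Delta_l\|^2\le Ak^{1/8}.\tag{3.9}$$

For $j\ge1$ put $T_j=2^{4^j}$, so that $T_{j+1}=T_j^4$. By (3.9) we can choose $k_j\in(T_j/2,T_j]$ with
$$\|\Delta_{k_j-1}\|\le AT_j^{-7/16}.\tag{3.10}$$
Put $y_j=x^{k_j}$, and define $K_j$ and $d_j$ as in Lemma 3.3.

Let $k<k_{j+1}$ and $i\ge j+2$. By (3.9), $\|x^{k+1}-y_i\|\le AT_i^{1/16}$. So (3.2), at the index $k_i-1$, and (3.10) give
$$-\langle f(y_i),x^{k+1}-y_i\rangle\le AT_i^{-3/8}\le AT_{j+1}^{-3/2}.$$
By (3.3), the inequality
$$|x^{k+1}-y|_k^2-|x^k-y|_k^2\le AT_{j+1}^{-3/2}\tag{3.11}$$
therefore holds for $y=x^*,y_{j+2},y_{j+3},\dots$. Its left side is affine in $y$, so it holds for all $y\in K_{j+2}$.

The interval $[k_j,k_{j+1}]$ lies in $[T_j^{1/2},T_j^4]$, so the $\eta_k$ sum to at most $3V$ on it. It has at most $T_{j+1}$ elements. Iterating (3.11) with (E) gives
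$$|x^k-y|_k^2\le e^{3V}\big(|y_j-y|_{k_j}^2+AT_j^{-2}\big),\qquad k_j\le k\le k_{j+1},\ y\in K_{j+2}.$$
Taking for $y$ the nearest point to $y_j$, we find
$$\max_{k_j\le k\le k_{j+1}}\|x^k-y_j\|\le A(d_j+1/T_j).\tag{3.12}$$

In particular Lemma 3.3 applies to $y_1,y_2,\dots$ with $\varepsilon_j=1/T_j$. So the right side of (3.12) is summable, and $\{x^k\}$ is a Cauchy sequence. Its limit solves (1.1) by (3.2) and (3.10). ∎

**Theorem 3.6.** *Assume (A)–(F). With $R$ from Lemma 3.4, put*
$$\xi=\min\{\|f(x)\|\,g(x,y):x,y\in C\cap\bar B(z,R)\}.$$
*If $\inf\rho_k>0$ and $\rho_k\le\nu\min\{\beta,\xi\}$, then Algorithm 1 converges to a solution of (1.1).*

**Proof:** By Lemma 3.4 the iterates eventually lie in $C'=C\cap\bar B(z,R)$. From then on they satisfy (2.2) with $C'$ in place of $C$ and $\tau_k=\rho_k/\|f(x^k)\|$. Deleting finitely many initial indices preserves (F). Since $C'$ is compact, (S) holds on it with $\theta=1$, and the VI on $C'$ is solvable.

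By Theorem 3.5 the iterates converge to a solution $\bar x$ of that VI. Then $\langle f(\bar x),\bar x-z\rangle\le0$, so $\bar x\in B(z,M)$ by (C) and (D). The ball constraint is therefore inactive, and $\bar x$ solves (1.1). ∎

For $G_k\equiv I$ and $\eta_k\equiv0$ this is [3, Theorem 3.5] with $G=I$. For gradients, (F) can be omitted.

**Corollary 3.7.** *Let $f=\nabla\varphi$ be $\ell$-Lipschitz on $C$, where $\varphi$ is convex and attains its minimum over $C$. Let $\nu I\preceq G_k\preceq\mu I$ be otherwise arbitrary symmetric matrices, and let $0<\inf\tau_k\le\sup\tau_k\le\nu/\ell$. Then the sequence (2.2) has finite length and converges to a minimizer.*

**Proof:** Convexity and the descent lemma give
$$\varphi(x^{k+1})-\varphi(y)\le\langle f(x^k),x^{k+1}-y\rangle+\tfrac\ell2\|\Delta_k\|^2.$$
By (3.1),
$$|x^{k+1}-y|_k^2\le|x^k-y|_k^2-2\tau_k\big(\varphi(x^{k+1})-\varphi(y)\big).$$
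Taking $y=x^k$ shows that $\varphi(x^k)$ is nonincreasing. In Lemma 3.3 take $y_k=x^k$ and a minimizer $x^*$. Every $y\in K_{k+2}$ has $\varphi(y)\le\varphi(x^{k+1})$, hence $|x^{k+1}-y|_k\le|x^k-y|_k$. Thus $\|\Delta_k\|\le2(\mu/\nu)^{1/2}d_k$, and the lemma gives $\sum\|\Delta_k\|<\infty$. The limit is a minimizer by (3.2). ∎

We turn to the lower bound.

**Theorem 3.8.** *Let $\{\eta_k\}$ be nonnegative and nonincreasing, and suppose that (F) fails. Let any parameters $0<\underline\rho\le\rho_k\le\bar\rho$ be given. Then there are a compact convex set $C\subset\mathbb R^4$, a co-coercive $f$ satisfying (A)–(D), matrices $G_k\to I$ satisfying (E) with $\nu=1/2$ and $\mu=2$, and a point $x^1\in C$, such that*
$$\bar\rho\le\nu\min\Big\{\beta,\ \min_{x,y\in C}\|f(x)\|\,g(x,y)\Big\}$$
*and the sequence produced by Algorithm 1 does not converge.*

The proof is the following example. It uses the fact that a co-coercive mapping can rotate at the rate $1/N$ while damping only at the rate $1/N^2$. The changes of metric between iterations $N$ and $N^2$ turn this rotation into a drift along the solution set.

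**Example 1.** Put $\zeta=204\bar\rho$ and $\underline\tau=\underline\rho/(\zeta+1)$.

*1. The scales.* We first show that
$$W(N)=\sum_{m=2}^N\min\{N\eta_{mN},1\}$$
is unbounded. If $k\eta_k$ is unbounded, this follows from $W(N)\ge(N-1)\min\{N\eta_k,1\}$ for $N=\lfloor\sqrt k\rfloor$. If $k\eta_k\le K$ for all $k$, with $K\ge1$, it follows from the failure of (F) and
$$\sum_{k=N}^{N^2}\eta_k\le\sum_{m=1}^NN\eta_{mN}\le K+K\,W(N).$$

Set $r_0=1$. Choose integers $N_i$ successively, and put $\omega_i=1/N_i$ and $r_i=\omega_ir_{i-1}$. We require $N_1\ge20$ and
$$\underline\tau\,r_{i-1}^2W(N_i)\ge120\,i\qquad(i\ge1),\tag{3.13}$$
$$N_i\ge N_{i-1}^2,\qquad(1-\underline\tau\,\omega_{i-1}^2/2)^{N_i-1}\le1/N_i\qquad(i\ge2).\tag{3.14}$$
This is possible because (3.14) holds for all large $N_i$ and $W$ is unbounded. Note that $\sum_{j\ge i}\omega_j\le2\omega_i$.

*2. A planar mapping.* Let $J$ be the rotation of $\mathbb R^2$ through a right angle. With $t_+=\max\{t,0\}$, define
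$$p_i(t)=4\min\{(t-1)_+,2\}+\omega_i(t-1)_+,\qquad\chi(t)=\min\{(t-2)_+,1\},$$
$$\Phi_i(u)=p_i(\|u\|)\frac u{\|u\|}+\chi(\|u\|)Ju,\qquad\Psi(u)=\sum_{i\ge1}\omega_ir_i\Phi_i(u/r_i),$$
where $\Phi_i(0)=0$. For $t=\|u\|\notin\{0,1,2,3\}$, the Jacobian of $\Phi_i$ in the basis $u/t,Ju/t$ is
$$\begin{pmatrix}p_i'&-\chi\\ \chi+t\chi'&p_i/t\end{pmatrix}.$$
Its symmetric part has norm at most $6$, and its skew part has norm at most $5/2$. For $t<2$ the skew part vanishes and the symmetric part is positive semidefinite. For $2<t<3$ the symmetric part has diagonal entries at least $2$ and off-diagonal entries at most $3/2$. For $t>3$ it is diagonal, with entries at least $2\omega_i/3$. So it is at least $(\omega_i/2)I$ whenever $t>2$.

The $i$-th term of $\Psi$ is thus $9\omega_i$-Lipschitz, and it vanishes for $\|u\|\le r_i$. In particular $\Psi$ is $1$-Lipschitz.

Take $u\ne0$ off the circles of radii $r_j,2r_j,3r_j$, and let $i$ be the least index with $\|u\|>2r_i$. The symmetric part $S$ of $\Psi'(u)$ satisfies $\frac12\omega_i^2I\preceq S\preceq I$, and the skew part has norm at most $5\omega_i$. Hence, for every $e\in\mathbb R^2$,
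$$\|\Psi'(u)e\|^2\le2\langle Se,e\rangle+50\omega_i^2\|e\|^2\le102\langle\Psi'(u)e,e\rangle.$$
A segment contains only countably many excluded points. Integrating along it and using Jensen's inequality shows that $\Psi$ is co-coercive with constant $1/102$.

Write $\langle\Psi(u),u\rangle=Q(\|u\|)\|u\|$, where $Q(t)=\sum_j\omega_jr_jp_j(t/r_j)$. The function $Q$ is nondecreasing and $1$-Lipschitz, and
$$Q(r_{i-1})\le\sum_{j\ge i}(8\omega_jr_j+\omega_j^2r_{i-1})\le18\omega_i^2r_{i-1}.$$
Therefore, for all $i\ge1$,
$$\omega_i^2(t-r_i)_+\le Q(t)\le(t-r_{i-1})_++18\omega_i^2r_{i-1}.\tag{3.15}$$

*3. The problem.* For $x=(u,s,v)\in\mathbb R^2\times\mathbb R\times\mathbb R$ let
$$C=\{\|u\|\le1,\ |s|\le2,\ 0\le v\le1\},\qquad f(x)=(\Psi(u),0,\zeta).$$
Conditions (A), (B) and (D) hold with $g=1/102$, and $\|f\|g\ge2\bar\rho$. Condition (C) holds with $z=0$, $M=3$ and $\beta=2\bar\rho$, because $C\subset B(0,3)$. So the step bound of the theorem is satisfied.

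*4. The planar orbit.* Fix a unit vector $u^1$ and define
$$u^{k+1}=u^k-\tau_k\Psi(u^k),\qquad\tau_k=\rho_k\big(\zeta^2+\|\Psi(u^k)\|^2\big)^{-1/2}\le1/204.$$
Put $t_k=\|u^k\|$. Co-coercivity gives $t_{k+1}^2\le t_k^2-\tau_kQ(t_k)t_k$, and the component of $u^{k+1}$ along $u^k$ is $t_k-\tau_kQ(t_k)$. Hence
$$t_k-\tau_kQ(t_k)\le t_{k+1}\le t_k-\tfrac12\tau_kQ(t_k).\tag{3.16}$$
In particular $t_k\le1$ and $\tau_k\ge\underline\tau$.

By (3.15) and (3.16), $(t_k-r_i)_+\le(1-\underline\tau\omega_i^2/2)^{k-1}$ for every $i\ge1$. So $u^k\to0$, and by (3.14) we have $(t_k-r_{i-1})_+\le\omega_i$ for $k\ge N_i$; for $i=1$ this is trivial. At such $u^k$, the terms of $\Psi$ with index below $i$ have total norm at most $\omega_i$, and the others at most $18\omega_i$. Thus
$$\|u^{k+1}-u^k\|\le\omega_i\qquad(k\ge N_i).\tag{3.17}$$

The other halves of (3.15) and (3.16) give $t_{k+1}\ge\min\{t_k,r_{i-1}\}-\frac12\omega_i^2r_{i-1}$. For $k\le N_i^2$ it follows that $t_k\ge r_{i-1}/2\ge3r_i$, and so
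$$\langle\Psi(u^k),Ju^k\rangle=t_k^2\sum_j\omega_j\chi(t_k/r_j)\ge\tfrac14\omega_ir_{i-1}^2\qquad(k\le N_i^2).\tag{3.18}$$

*5. The metrics.* For $1\le m<N_i$ put $e_{im}=\min\{\eta_{(m+1)N_i},1/N_i\}$. For $mN_i\le k\le(m+1)N_i$ put
$$\alpha_k=\frac{\lambda_ie_{im}}{6i}\min\{k-mN_i,\ (m+1)N_i-k\},$$
where $\lambda_i\in[-1,1]$ will be chosen below. For all other $k$ put $\alpha_k=0$. Let $b_k=-\alpha_kJu^k$, and define $G_k$ by
$$|(u,s,v)|_k^2=\|u\|^2+(s-\langle b_k,u\rangle)^2+v^2.\tag{3.19}$$
On $[N_i,N_i^2]$ we have $\|b_k\|\le1/(12i)$. Hence $\frac12I\preceq G_k\preceq2I$ and $G_k\to I$.

For $mN_i\le k<(m+1)N_i$, (3.17) and the monotonicity of $\{\eta_k\}$ give
$$\|b_{k+1}-b_k\|\le|\alpha_{k+1}-\alpha_k|+|\alpha_k|\omega_i\le e_{im}/4\le\eta_k/3.$$
For all other $k$, $b_{k+1}=b_k=0$. Since (3.19) implies $|x|_{k+1}\le(1+\|b_{k+1}-b_k\|)|x|_k$, condition (E) holds.

*6. The iterates.* Put $s^1=0$ and
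$$s^{k+1}=s^k+\langle b_k,u^{k+1}-u^k\rangle=s^k+\alpha_k\tau_k\langle\Psi(u^k),Ju^k\rangle.$$
The sequences $\{u^k\}$ and $\{\tau_k\}$ do not depend on the $\lambda_i$. By (3.18), $s^k$ is monotone on $[N_i,N_i^2]$, and its total change there is proportional to $\lambda_i$. The minimum in the definition of $\alpha_k$ sums to at least $N_i^2/5$ for each $m$. So for $\lambda_i=1$ the change is at least
$$\frac{\underline\tau\,\omega_ir_{i-1}^2}{4}\cdot\frac{N_i^2}{30i}\sum_me_{im}=\frac{\underline\tau\,r_{i-1}^2W(N_i)}{120\,i}\ge1,$$
by (3.13). We can therefore choose $\lambda_i$ so that $s^k$ goes from $0$ to $1$ when $i$ is odd, and from $1$ to $0$ when $i$ is even.

Put $x^k=(u^k,s^k,0)\in C$. By (3.19), $x^{k+1}$ minimizes $\tau_k\langle f(x^k),x\rangle+\frac12|x-x^k|_k^2$ over the half-space $v\ge0$, hence over $C$. Also $\tau_k=\rho_k/\|f(x^k)\|$. So $\{x^k\}$ is the sequence of Algorithm 1. Both $(0,0,0)$ and $(0,1,0)$ are cluster points, which proves Theorem 3.8. ∎

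Finite dimension is essential in Theorem 3.5 and Corollary 3.7.

**Example 2.** Let $\eta_k\ge0$ be any sequence with $\sum\eta_k=\infty$. On $C=\ell^2\times\mathbb R$ take $f(u,s)=((\lambda_iu_i)_i,0)$, with $\lambda_i\in(0,1)$ chosen below. This is a co-coercive gradient with constant $1$, and $0$ is a solution. Use $\tau_k=1/2$, the starting point $u^1=(1/i)_i$, $s^1=0$, and the metrics (3.19) without $v$. Then
$$u_i^k=(1-\lambda_i/2)^{k-1}/i,\qquad s^{k+1}-s^k=\langle b_k,u^{k+1}-u^k\rangle.$$

Let $e_i$ be the $i$-th unit vector. In stage $i$, move $b_k$ along the segment from $0$ to $-e_i/4$, with increments of length at most $\eta_k/3$. This can be done in finitely many iterations. Choose $\lambda_i$ so small that $u_i^k\ge1/(2i)$ on arrival. Hold $b_k$ fixed until $u_i^k\le1/(4i)$, and then return it to $0$ in the same way.

Conditions (E) and (S) hold with $\nu=1/2$ and $\mu=2$. All increments of $s^k$ are nonnegative, and stage $i$ contributes at least $1/(16i)$. Hence the iterates are unbounded.

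## 4. Conclusion.

Under the assumptions of [3] and the step bound of Theorem 3.6, Auslender's algorithm tolerates a variable metric satisfying (E) and (1.2). Among nonincreasing sequences $\{\eta_k\}$ no further weakening is possible, even for co-coercive mappings on compact sets and metrics tending to the identity. In Example 1 the distance to the solution set does tend to zero; what fails is convergence to a single solution.

Two questions remain. We have not proved necessity for non-monotone $\{\eta_k\}$. Nor have we determined the exact condition under (D) in dimensions two and three.
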